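# The Weakest First-Order Substitute for Ample Parameterization Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dontchev and Rockafellar showed that if the parameter Jacobian of a variational inclusion has full row rank, then calmness, the Aubin property and Lipschitzian localization each hold for the solution mapping exactly when they hold for its canonically perturbed linearization. We consider the weakest condition on the two partial Jacobians that can replace this rank condition, and prove that no algorithm can test it. This is so for each of the three properties, already for complementarity problems with integer Jacobians. For calmness and rational piecewise polyhedral data we find the exact threshold: the condition is decidable when the rank falls short by at most two, and undecidable when it falls short by three. For Lipschitzian localization of equations with a piecewise linear term, a shortfall of one gives undecidability. In contrast, the calmness criterion for local minimizers over a polyhedral set has a simple weakest hypothesis.

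**Keywords.** Ample parameterization, complementarity problems, calmness, Aubin property, Lipschitzian localization, extension of mappings, undecidability.

## 1. Introduction

We study how rich a parameterization must be for the stability of the inclusion

$$f(w,x)+F(x)\ni0 \tag{1.1}$$

to be equivalent to that of its linearization. Here $f:\mathbb R^d\times\mathbb R^n\to\mathbb R^m$ is $\mathcal C^1$, and the graph of $F:\mathbb R^n\rightrightarrows\mathbb R^m$ is a finite union of polyhedral convex sets. Our questions are local, so we take the reference solution to be $(0,0)$, with $f(0,0)=0$ and $\operatorname{gph}F$ a cone. The main example is the normal cone mapping $F=N_{\mathbb R^n_+}$, for which (1.1) is the complementarity problem $0\le x\perp f(w,x)\ge0$.

Let $\mathcal F(A,B)$ be the class of such $f$ with $\nabla_xf(0,0)=A$ and $\nabla_wf(0,0)=B$. Put

$$S_f(w)=\{x\mid f(w,x)+F(x)\ni0\},\qquad S_*(q)=\{x\mid Ax+F(x)\ni q\}.$$

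Three properties of a mapping $S$ with $0\in S(0)$ will concern us. Each asks for a constant $\kappa$ and neighborhoods $U,V$ of the origins.

- *Calmness* (always in the isolated sense): $\|x\|\le\kappa\|w\|$ for $w\in V$ and $x\in S(w)\cap U$.
- *Aubin property*: for $w,w'\in V$ and $x\in S(w)\cap U$, some $x'\in S(w')$ has $\|x'-x\|\le\kappa\|w'-w\|$.
- *Lipschitzian localization*: $w\mapsto S(w)\cap U$ is single-valued and $\kappa$-Lipschitz on $V$.

Dontchev and Rockafellar [6, Theorems 2.2, 3.2, 4.2] proved that each property passes from $S_*$ to $S_f$. They also proved the converse under *ample parameterization*, which means that the *corank*

$$\delta=m-\operatorname{rank}B$$

is zero. The weakest hypothesis on the Jacobians that could serve the same purpose is the following.

**Definition 1.1** (adequate parameterization)**.** *Given $F$, the pair $(A,B)$ is adequate for one of the three properties if, for every $f\in\mathcal F(A,B)$, the mapping $S_f$ has that property exactly when $S_*$ has it.*

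Thus a pair is inadequate when $S_*$ lacks the property but some choice of higher-order terms gives it to $S_f$.

Ampleness is not necessary for adequacy. Qualification conditions on coderivatives that weaken it are found in Mordukhovich [12, Section 4.4]. For calmness, a directional coderivative condition is enough, by Benko, Gfrerer and Outrata [2, Theorems 2.6, 3.1]. On the other side, the criterion of Gfrerer and Outrata [10] can establish the Aubin property of $S_f$ when $S_*$ lacks it, and so can certify inadequacy. One might hope that further refinements would meet in an exact criterion.

We show that no effective refinement can do so. For rational polyhedral data, conditions on faces, graphical derivatives or directional coderivatives translate into sentences that Tarski's procedure [13] decides. The same is true of each of the three properties for any single rational polynomial $f$. Adequacy is undecidable.

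The source of this is a theorem of Čadek, Krčál, Matoušek, Vokřínek and Wagner [3] on extending maps into spheres. Franek and Krčál [9] used it to show that one cannot decide whether a system of equations on a simplicial complex stays solvable under all continuous perturbations of a given size. The idea of treating the removal of zeros as an extension problem is taken from them. In our setting the perturbations are higher-order terms, and the complex has to be produced by two matrices. For the last two properties, a full branch of solutions must also survive. An older negative result about finite jets is Arnold's theorem [1] that Lyapunov stability has no algebraic criterion.

Section 2 prepares the topological input. Section 3 proves undecidability for all three properties in complementarity problems, with no bound on the corank. Section 4 shows that adequacy for calmness is decidable for $\delta\le2$ and undecidable for $\delta=3$. Section 5 shows that adequacy for Lipschitzian localization is undecidable for $\delta=1$ when $F$ is a piecewise linear function. Section 6 finds the weakest hypothesis for the calmness criterion for minimizers in [6, Theorem 8.1]. We do not determine the least undecidable corank for the Aubin property, or for localization within the class of complementarity problems.

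We write $\|\cdot\|$ for the maximum norm, which is also used for distances, and $|\cdot|$ for the Euclidean norm. The positive part $v^+$ is taken componentwise, and $\mathbf 1=(1,\dots,1)$. For $f\in\mathcal F(A,B)$ and $\tau>0$ we put

$$r_\tau(w,x)=\tau^{-1}f(\tau w,\tau x)-Ax-Bw. \tag{1.2}$$

As $\tau\searrow0$, both $r_\tau$ and its Lipschitz constant tend to zero uniformly on bounded sets.

## 2. Extension problems

We use the following case of [3, Theorem 1.1].

**Theorem 2.1** (Čadek, Krčál, Matoušek, Vokřínek, Wagner)**.** *There is a triangulated 2-sphere for which no algorithm decides, given finite simplicial complexes $D\subset X$ and a simplicial map from $D$ to the sphere, whether the map extends continuously to $X$.*

A normal form for the input will be convenient.

**Definition 2.2** (extension problems)**.** *An extension problem consists of the following data:*

- *a complex $X$ of faces of the standard simplex in $\mathbb R^k$, containing all $k\ge3$ vertices;*
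- *a subcomplex $D$ with $\emptyset\ne D\ne X$ that is full, meaning that it contains every simplex of $X$ whose vertices it contains;*
- *a linear map $\omega(y)=\sum_iy_i\omega_i$ with $\omega_i\in\mathbb Z^3$ and $\|\omega\|\ge1$ on $D$, such that $\omega_i=0$ for vertices $i\notin D$, and $\langle\omega_i,\omega_j\rangle>0$ whenever $i,j$ lie in a common simplex of $D$.*

*A solution is a continuous map $u:X\to\mathbb R^3\setminus\{0\}$ that equals $\omega$ on $D$.*

**Lemma 2.3** (solvability)**.** *An extension problem is solvable if some continuous map $X\to\mathbb R^3\setminus\{0\}$ restricts on $D$ to a map homotopic to $\omega$ in $\mathbb R^3\setminus\{0\}$. This applies in particular when the restriction has positive inner product with $\omega$. The unsolvable problems are not recursively enumerable.*

**Proof.** The first two assertions follow from the homotopy extension property and linear interpolation.

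To bring the input of Theorem 2.1 to normal form, realize the sphere, by Steinitz's theorem, as the boundary of a rational polytope with the origin in its interior. This boundary is a retract of $\mathbb R^3\setminus\{0\}$. Subdivide barycentrically until $D$ is full and the inner product condition holds. Then add isolated vertices as needed, put $\omega_i=0$ outside $D$, and multiply $\omega$ by a suitable integer. Hence solvability is undecidable.

A problem is solvable exactly when some rational polynomial map is nonzero on $X$ and has positive inner product with $\omega$ on $D$. Each candidate can be tested by [13]. So the solvable problems are recursively enumerable, and the unsolvable ones are not. ∎

We also use the familiar encoding of piecewise linear functions by complementarity; compare [8]. Suppose $G(\xi)$ is built from rational linear forms by rational linear combinations, maxima and minima. Express each maximum and minimum through a positive part, and give each positive part its own variable. This yields rational linear maps $L_j,L$ with

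$$z_j(\xi)=L_j\big(\xi,z_1(\xi),\dots,z_{j-1}(\xi)\big)^+,\qquad G(\xi)=L(\xi,z(\xi)). \tag{2.1}$$

The relation $z=z(\xi)$ is equivalent to the conditions $0\le z_j\perp z_j-L_j(\xi,z)\ge0$. The distance to a finite union of rational polyhedral cones has a computable expression of this kind, by linear programming duality. The same holds for polyhedra, with affine forms in place of linear ones.

## 3. Complementarity problems

One construction serves for all three properties.

**Theorem 3.1** (undecidability of adequacy)**.** *From an extension problem one can compute integer matrices $A,B$ such that, for $F=N_{\mathbb R^n_+}$, the mapping $S_*$ has none of the three properties, and the following hold.*

(a) *If the extension problem is solvable, there is a polynomial $f\in\mathcal F(A,B)$ for which $S_f$ is single-valued and Lipschitz continuous on $\mathbb R^d$.*

(b) *If it is unsolvable, there is no $f\in\mathcal F(A,B)$ for which $S_f$ has any of the three properties.*

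*Hence, for each property, adequacy is undecidable for complementarity problems with integer Jacobians.*

**Proof.** Let $\varepsilon=1/(3k)$, and for $y\in\mathbb R^k$ put $\hat y=(y-\varepsilon\mathbf 1)^+$. If $\operatorname{dist}(y,X)\le\varepsilon$, then $\hat y$ is nonzero and is supported on a simplex of $X$. For such $y$, the point $\pi(y)=\hat y/\sum_i\hat y_i$ lies in $X$ and depends continuously on $y$. For $(y,s)\in\mathbb R^k\times\mathbb R$ define

$$\gamma(y,s)=\max\{|s|,\operatorname{dist}(y,X)\}-\varepsilon
=s-\varepsilon+\big(\max\{-s,\operatorname{dist}(y,X)\}-s\big)^+, \tag{3.1}$$

$$b(y)=\Big(\varepsilon-\max_{j\notin D}y_j^+\Big)^+,\qquad \Omega(y)=\sum_i\min\{\hat y_i,b(y)\}\,\omega_i .$$

The map $\Omega$ is bounded. If $b(y)>0$, then $\hat y_j=0$ for all $j\notin D$. Definition 2.2 therefore gives

$$\operatorname{dist}(y,X)\le\varepsilon,\ \ \Omega(y)\neq0\quad\Longrightarrow\quad\pi(y)\in D,\ \ \langle\omega(\pi(y)),\Omega(y)\rangle>0. \tag{3.2}$$

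For $y\in D$ we have $b(y)=\varepsilon$, so

$$y\in D\quad\Longrightarrow\quad\langle\omega(y),\Omega(y)\rangle>0. \tag{3.3}$$

Choose a rational simplex $\Delta\subset\mathbb R^{k+1}$ whose interior contains the compact set $\{\gamma\le1+\sup\|\Omega\|\}$. Let $d=k-2$, and write the barycentric coordinates of $(y,s)$ with respect to $\Delta$ as $\xi=(v,p)\in\mathbb R^d\times\mathbb R^4$. Define $G=(G_v,G_p)$ by

$$G_v=\big(\min\{v_i,\gamma\}\big)_{i=1}^d,\qquad G_p=(\gamma+\Omega_1,\ \gamma+\Omega_2,\ \gamma+\Omega_3,\ \gamma).$$

Affine forms in $(y,s)$ are linear forms in $\xi$. In this way $G$ extends to a positively homogeneous map on $\mathbb R^{k+2}_+$. By the choice of $\Delta$,

$$G_v(\xi)=v\ \text{ and }\ G_p(\xi)>0\quad\text{at nonzero boundary points $\xi$ of }\mathbb R^{k+2}_+ . \tag{3.4}$$

Represent $G$ as in (2.1), with $L=(L_v,L_p)$. Arrange that on $\Delta$ the last row of $L$ reads $s-\varepsilon+z_\circ$, where $z_\circ$ is the variable for the positive part displayed in (3.1). For $x=(\xi,z)$ set

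$$Ax+Bw=\Big(L_v(\xi,z)-w,\ \ L_p(\xi,z),\ \ \big(z_j-L_j(\xi,z)\big)_j\Big). \tag{3.5}$$

Multiplying by a common denominator makes the matrices integral and does not affect the assertions.

Every solution of the linear problem $0\le x\perp Ax+Bw\ge0$ has $z=z(\xi)$ and is of one of two kinds.

1. If $\xi$ is on the boundary of the orthant, (3.4) forces $\xi=(w^+,0)$. This point is a solution for every $w$.
2. If $\xi$ is in the interior, then $G(\xi)=(w,0)$. This amounts to $\gamma=0$, $\Omega=0$ and $w=0$.

Taking $s=\varepsilon$ and $y$ a vertex outside $D$ gives a ray of solutions of the second kind. So $S_*$ is not calm and has no Lipschitzian localization. It also lacks the Aubin property, which for canonically perturbed variational inequalities over polyhedral sets is equivalent to Lipschitzian localization [5, Theorem 3].

*Part (a).* Let $u$ solve the extension problem. By the Weierstrass theorem there is a polynomial map $h$ into $\mathbb R^3$ with

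$$\langle u(\pi(y)),h(y,s)\rangle>0\quad\text{on the compact set }\{\gamma=0\}.$$

Using $\sum_i\xi_i=1$, write $h$ as a homogeneous polynomial map in $\xi$. Obtain $f$ by adding $\xi_1\cdots\xi_{k+2}\,h(\xi)$ to the first three rows of $L_p$ in (3.5). Then $f\in\mathcal F(A,B)$.

The added term vanishes on the boundary of the orthant, so the solutions there are unchanged. A solution with $\xi$ in the interior would give $(y,s)$ and $t>0$ with

$$\gamma(y,s)=0,\qquad\Omega(y)+t\,h(y,s)=0.$$

By (3.2), the last sum has positive inner product with $u(\pi(y))$, a contradiction. Hence $S_f(w)=\{(w^+,0,z(w^+,0))\}$ for all $w$.

*Part (b).* Let $f\in\mathcal F(A,B)$. For $y\in X$ and a small vector $e=(e_v,e_p,e_z)\in\mathbb R^n$, put $s=\varepsilon-e_{p,4}$, let $\xi$ be the barycentric coordinates of $(y,s)$, and define successively

$$z_j=\big(L_j(\xi,z)-e_{z,j}\big)^+,\qquad w=L_v(\xi,z)+e_v .$$

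The resulting maps $w(y,e)$ and $x(y,e)$ are Lipschitz continuous. At $e=0$ we have $\gamma=0$, $\xi>0$ and $w=0$, and the argument of the positive part defining $z_\circ$ equals $-\varepsilon$. Hence $\xi>0$ and $z_\circ=0$ for all $y\in X$ and all $e$ in a fixed ball about zero.

Consider the vector $Ax+Bw+e$ at these points. Its $z$-rows are nonnegative and complementary to $z$. Its $v$-rows and its last $p$-row vanish. Its other three rows form a Lipschitz map $\Theta(y,e)$ with $\Theta(y,0)=\Omega(y)$.

For small $\tau$, the contraction principle solves

$$e=r_\tau\big(w(y,e),x(y,e)\big)$$

by a continuous function $e_\tau(y)$ that tends uniformly to zero with $\tau$. By (3.3), the map $y\mapsto\Theta(y,e_\tau(y))$ has positive inner product with $\omega$ on $D$ when $\tau$ is small. Since the extension problem is unsolvable, Lemma 2.3 shows that this map vanishes somewhere on $X$. The corresponding pair $(w_\tau,x_\tau)$ satisfies

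$$\tau x_\tau\in S_f(\tau w_\tau).$$

Along a sequence $\tau\searrow0$ we have $w_\tau\to0$ and $x_\tau\to\bar x=(\bar\xi,\bar z)$ with $\bar\xi>0$. Thus $S_f$ is not calm, and so has no Lipschitzian localization.

Suppose $S_f$ had the Aubin property with constant $\kappa$, and fix $w'\ne0$. For small $\tau$ there would be $x'_\tau$ with $\tau x'_\tau\in S_f(\tau w')$ and $\|x'_\tau-x_\tau\|\le\kappa\|w'-w_\tau\|$. A cluster point $x'$ would solve the linear problem for $w'$ and satisfy $\|x'-\bar x\|\le\kappa\|w'\|$. For small $w'$ this solution is of the second kind, which forces $w'=0$. This contradiction completes the proof. ∎

The undecidability persists if $\mathcal C^1$ is replaced in Definition 1.1 by any subclass containing the polynomials, since (a) and (b) cover the two extremes.

**Corollary 3.2** (incompleteness of effective criteria)**.** *Fix one of the three properties. Any recursively enumerable set of integer pairs $(A,B)$ that are adequate for it, with $F=N_{\mathbb R^n_+}$, omits infinitely many adequate pairs.*

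**Proof.** Otherwise the adequate pairs would be recursively enumerable. By Theorem 3.1, so would the unsolvable extension problems, contrary to Lemma 2.3. ∎

## 4. Calmness

For calmness we can locate the corank at which undecidability begins.

**Theorem 4.1** (threshold for calmness)**.**

(a) *Adequacy for calmness is decidable when $A,B$ are rational, $\operatorname{gph}F$ is given as a finite union of rational polyhedral cones, and $\delta\le2$.*

(b) *It is undecidable for integer $A,B$ with $F=N_{\mathbb R^n_+}$ and $\delta=3$.*

The proof rests on two lemmas that eliminate the parameters. Let $P:\mathbb R^m\to\mathbb R^\delta$ be a linear surjection whose kernel is the range of $B$. Put

$$\Gamma=\{(x,q)\mid q\in Ax+F(x),\ \|x\|=1,\ \|q\|\le1\},$$

$$Y=\{(x,q)\in\Gamma\mid q=0\},\qquad g(x,q)=Pq .$$

Both $\Gamma$ and $Y$ are finite unions of polytopes. Since $\operatorname{gph}S_*$ is a closed cone, $S_*$ is calm exactly when $Y=\emptyset$.

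**Lemma 4.2** (necessary condition)**.** *Suppose $S_f$ is calm for some $f\in\mathcal F(A,B)$. Then there is $c\in(0,\frac12]$ with the following property. For every $\eta>0$ there is $H:\Gamma\to\mathbb R^\delta$, with supremum norm and Lipschitz constant at most $\eta$, such that $g(x,q)\ne H(x,q)$ whenever $\|q\|\le c$.*

**Proof.** Let $\kappa$ be a calmness constant and $B^\dagger$ the pseudoinverse of $B$. For small $\tau$ and $(x,q)\in\Gamma$, the contraction principle solves

$$w=-B^\dagger\big(q+r_\tau(w,x)\big)$$

by a function $w(x,q)$ that is bounded and Lipschitz, uniformly in $\tau$. Put $H(x,q)=-Pr_\tau(w(x,q),x)$. The two bounds on $H$ hold for small $\tau$.

Suppose $g=H$ at $(x,q)$. Then $Bw+r_\tau+q$ lies in the range of $B$. It is also annihilated by the projector $BB^\dagger$ onto that range, so it is zero. Hence $\tau x\in S_f(\tau w)$, and for small $\tau$,

$$1\le\kappa\|w\|\le\kappa\|B^\dagger\|\big(\|q\|+\|r_\tau(w,x)\|\big).$$

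For $\tau$ small enough, this excludes $\|q\|\le c:=1/(2+2\kappa\|B^\dagger\|)$. ∎

**Lemma 4.3** (sufficient condition)**.** *Suppose there are a neighborhood $N$ of $Y$ in $\Gamma$, a Lipschitz map $h:N\to\mathbb R^\delta$ and $\tau_0>0$ such that $g+\tau h$ has no zero in $N$ for $0<\tau\le\tau_0$. Then $S_f$ is calm for some $f\in\mathcal F(A,B)$.*

**Proof.** Extend $h$ to a bounded Lipschitz map on $\mathbb R^n\times\mathbb R^m$, and put

$$\tilde h(x,q)=\|x\|^2P^\dagger h\big(x/\|x\|,\,q/\|x\|\big),\qquad\tilde h(0,q)=0 .$$

On the ball of radius $\rho$ this map has Lipschitz constant $O(\rho)$. The equation $r=\tilde h(x,-Bw-r)$ therefore defines, near the origin, a function $r(w,x)=O(\|x\|^2)$ whose Lipschitz constant on the ball of radius $\rho$ is also $O(\rho)$.

For small $\rho$, the inclusion $Ax+Bw+r(w,x)+F(x)\ni0$ has no solution in

$$W=\{(w,x)\mid0<\|x\|\le\rho,\ \|w\|\le\rho\|x\|\}.$$

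Indeed, for such a solution the point $\zeta=(x,-Bw-r)/\|x\|$ would lie in $\Gamma$ with second component $O(\rho)$. It would then lie in $N$ and satisfy $g(\zeta)+\|x\|h(\zeta)=0$.

It remains to smooth $r$. The set $W$ is closed in a punctured neighborhood of the origin, and the distance from $(x,-Ax-Bw-r)$ to $\operatorname{gph}F$ is continuous and positive on $W$. Take a locally finite smooth partition of unity $(\chi_i)$ on the punctured neighborhood, with compact supports. Put $\tilde r=\sum\chi_ir_i$, where $r_i$ is a mollification of $r$. Then

$$\nabla\tilde r=\sum\chi_i\nabla r_i+\sum(r_i-r)\nabla\chi_i .$$

If the mollifications are fine enough, $\|\tilde r-r\|$ is less than the above distance on $W$, while $\tilde r=O(\|(w,x)\|^2)$ and $\nabla\tilde r=O(\|(w,x)\|)$.

With $\tilde r(0,0)=0$ and a cutoff away from the origin, $f=Ax+Bw+\tilde r$ belongs to $\mathcal F(A,B)$. Near the origin its solutions avoid $W$, so they satisfy $\|x\|\le\|w\|/\rho$. ∎

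**Proof of Theorem 4.1(a).** If $\delta=0$ or $Y=\emptyset$, the pair is adequate by [6, Theorem 2.2]. Otherwise we must decide whether some $S_f$ is calm.

Take $P$ rational. Compute a rational triangulation of $\Gamma$ in which $Y$ is a full subcomplex and $g$ maps each simplex into a closed orthant of $\mathbb R^\delta$. Call a vertex *inner* if it lies in $Y$, and *outer* if $g$ is nonzero there. An edge is *mixed* if it joins an inner vertex to an outer one. Let $T$ be the subcomplex spanned by the inner and outer vertices.

Let $N\subset\Gamma$ be the set where the inner vertices carry barycentric weight at least $\frac12$. It is a neighborhood of $Y$. Normalizing the inner weights gives a Lipschitz retraction $\pi:N\to Y$.

Suppose first that some $S_f$ is calm, and take $c,H$ from Lemma 4.2. On $T$, let $s$ be the total weight of the outer vertices. Then $\|q\|\le s$ and $\|g\|\ge c_0s$ for a constant $c_0>0$. Let $\chi$ equal $1$ on $[0,c]$ and decrease affinely to $\chi(1)=0$. For $\eta<cc_0$, the map

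$$\Theta=g-\chi(s)H \tag{4.1}$$

has no zero on $T$. It equals $g$ on the simplices with only outer vertices.

*Corank one.* We claim that some $S_f$ is calm exactly when, for each component of $Y$, the function $g$ has a single sign on the outer vertices adjacent to that component. Necessity follows from (4.1). For sufficiency, assign that sign to each component, choosing either sign if there is no adjacent outer vertex. Compose with $\pi$ to get $h$, and apply Lemma 4.3. The condition is a finite test.

*Corank two.* Let $\theta:\mathbb R^2\setminus\{0\}\to\mathbb R/\mathbb Z$ measure directions by normalized counterclockwise arc length on the square $\{\|\cdot\|=1\}$, starting at $(1,0)$. It is rational at rational points, and opposite directions differ by $\frac12$.

Take real unknowns $\lambda_i$ for the vertices of $T$ and $\alpha_{ij}=-\alpha_{ji}$ for its edges. Given $\mu\ge0$, impose

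$$\begin{aligned}
&\alpha_{ij}-\lambda_j+\lambda_i\in\mathbb Z&&\text{on edges},\\
&\alpha_{ij}+\alpha_{jl}=\alpha_{il}&&\text{on triangles},\\
&\lambda_i\equiv\theta(g(i))\pmod1&&\text{at outer vertices},\\
&\alpha_{ij}=\text{the increment of }\theta\circ g\text{ along }[i,j]&&\text{for }i,j\text{ outer},\\
&|\alpha_{ij}|\le\mu&&\text{on mixed edges}.
\end{aligned}\tag{4.2}$$

For rational $\mu$ this is a rational mixed-integer linear system, so its feasibility is decidable. We claim that some $S_f$ is calm exactly when (4.2) is feasible with $\mu=\frac12$.

For necessity, let $\lambda_i$ represent $\theta(\Theta(i))$, and let $\alpha_{ij}$ be the increment of $\theta\circ\Theta$ along $[i,j]$. The first four conditions hold. On an edge from an inner vertex $i$ to an outer vertex $j$, parameterized by $s$, we have

$$\Theta(s)=\Theta(0)+s\,g(j)+E(s),\qquad\Theta(1)=g(j),$$

where $E(0)=0$ and $E$ has Lipschitz constant $O(\eta)$. Thus $\Theta(s)-\Theta(0)$ stays in a closed convex cone $V$ about $g(j)$ of aperture $O(\eta)$. There are two cases.

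- If $-\Theta(0)\notin V$, the path lies in $V+\mathbb R_+\Theta(0)$, which is contained in a half-plane. Then $|\alpha_{ij}|\le\frac12$.
- If $-\Theta(0)\in V$, the path starts in a direction within $O(\eta)$ of $-g(j)$. Since $\langle g(j),\Theta(s)\rangle$ is strictly increasing, it crosses the line $g(j)^\perp$ exactly once. Then $|\alpha_{ij}|=\frac12+O(\eta)$.

So (4.2) is feasible for every $\mu>\frac12$. A feasible rational mixed-integer linear program that is bounded below attains its infimum [11]. Minimizing $\mu$ therefore shows that (4.2) is feasible for $\mu=\frac12$.

For sufficiency, take a solution with $\mu=\frac12$. On each simplex of $T$ there are numbers $\tilde\lambda_i\equiv\lambda_i\pmod 1$ with $\alpha_{ij}=\tilde\lambda_j-\tilde\lambda_i$, unique up to a common integer. Affine interpolation $\tilde\lambda$ on the inner faces defines a Lipschitz map $\lambda:Y\to\mathbb R/\mathbb Z$. For $\zeta\in N$, let $u(\zeta)$ be the point of the square with $\theta(u(\zeta))=\lambda(\pi\zeta)$.

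Suppose $g(\zeta)\neq0$, and consider a simplex containing $\zeta$. At its outer vertices, the numbers $\tilde\lambda_j$ are the values at $g(j)$ of one continuous branch $\tilde\theta$ of $\theta$ on the relevant quadrant. Put

$$a(\zeta)=\tilde\theta(g(\zeta))-\tilde\lambda(\pi\zeta).$$

This does not depend on the simplex or on the common integer. It lies between the least and the greatest of the numbers $\tilde\lambda_j-\tilde\lambda_i$ with $i$ inner and $j$ outer. Hence $|a|\le\frac12$.

On each simplex, $a$ has local Lipschitz constant $O(1+1/\|g\|)$. So $ag$, extended by zero where $g=0$, is Lipschitz on the part of each simplex in $N$, and hence on $N$. Let $J$ be the counterclockwise quarter turn and put $h=u-aJg$. Then

$$g+\tau h=(I-\tau aJ)g+\tau u .$$

This is nonzero where $g=0$. Elsewhere, $(I-\tau aJ)g$ is a positive multiple of $g$ turned through the Euclidean angle $-\arctan(\tau a)$. For $\tau$ below a fixed bound, its $\theta$-offset from $u$ therefore lies between $0$ and $a$, and differs from $a$ unless $a=0$. The offset thus has absolute value less than $\frac12$, so the vector is not opposite to $u$. Hence $g+\tau h\ne0$, and Lemma 4.3 applies. ∎

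**Proof of Theorem 4.1(b).** Take an extension problem. For each vertex $j$ of $D$ put

$$\ell_j(y)=\sum\{y_i\mid\langle\omega_i,\omega_j\rangle\le0\}.$$

By Definition 2.2, for $y\in X$,

$$\ell_j(y)=0\quad\Longrightarrow\quad y\in D,\ \ \langle\omega(y),\omega_j\rangle>0, \tag{4.3}$$

$$y\in D,\ \ y_j>0\quad\Longrightarrow\quad\ell_j(y)=0 . \tag{4.4}$$

Embed $X$ in an orthant by $\iota(y)=\big(y,(\ell_j(y))_j,1,1,1\big)$. Let $M$ be the matrix with three rows whose columns are zero for the first $k$ coordinates, $\omega_j$ for the coordinate $\ell_j$, and the unit vectors for the last three coordinates. It has rank three.

Represent $\operatorname{dist}(v,\mathbb R_+\iota(X))$ as $L(v,z(v))$ according to (2.1). For $x=(v,z,t)$ and $q=(q_v,q_z,q_t)$ put

$$Ax=\Big(0,\ \big(z_j-L_j(v,z)\big)_j,\ -L(v,z)-t\Big),\qquad Pq=-Mq_v .$$

Clear denominators in $A$, and let $B$ be an integer matrix with range $\ker P$. Then $\delta=3$.

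The conditions $0\le x\perp Ax\ge0$ say that $z=z(v)$, $t=0$ and $v\in\mathbb R_+\iota(X)$. Normalization thus gives a homeomorphism $y\mapsto(x(y),0)$ from $X$ onto $Y$. In particular $S_*$ is not calm. We show that some $S_f$ is calm exactly when the extension problem is solvable.

Let $u$ be a solution. Every $(x,q)\in\Gamma$ has $q_v\le0$ and $q_v\perp v$. Near $(x(y),0)$, therefore, $g$ is a nonnegative combination of those $\omega_j$ with $\ell_j(y)=0$. By (4.3), $\langle u(y),g\rangle\ge0$ there.

Choose a Lipschitz map $h$ on $\Gamma$ with $\langle u(y),h(x(y),0)\rangle>0$ for all $y\in X$. Each point $(x(y),0)$ then has a neighborhood on which $\langle u(y),g+\tau h\rangle>0$ for all $\tau>0$. Lemma 4.3 gives a calm $S_f$.

Conversely, let some $S_f$ be calm, and take $c,H$ from Lemma 4.2 with $\eta<c$. The map $y\mapsto-H(x(y),0)$ has no zero on $X$. For $y\in D$, let $q(y)$ have the entry $-y_j$ in the position of $\ell_j$ and zeros elsewhere. By (4.4), $(x(y),sq(y))\in\Gamma$ for $0\le s\le c$. Hence

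$$s\,\omega(y)-H\big(x(y),sq(y)\big),\qquad0\le s\le c,$$

is a homotopy on $D$ that avoids zero. Its final map is within $\eta$ of $c\,\omega$, and so is homotopic to $\omega$. By Lemma 2.3 the extension problem is solvable. ∎

## 5. Lipschitzian localization

When $F$ may be any piecewise linear function, undecidability for localization begins with the first missing parameter. Corank one is the least possible, since corank zero is the ample case.

**Theorem 5.1** (undecidability at corank one)**.** *Adequacy for Lipschitzian localization is undecidable for rational data with $\delta=1$ and $F:\mathbb R^n\to\mathbb R^m$ single-valued, continuous and piecewise linear.*

**Proof.** Take an extension problem, let $\varepsilon=1/(3k)$, and write $\|v\|_1=\sum_i|v_i|$. For $v\in\mathbb R^k$ put $\hat v=(v-\varepsilon\|v\|_1\mathbf 1)^+$ and

$$a(v)=\varepsilon\|v\|_1-\operatorname{dist}(v,\mathbb R_+X),\qquad b(v)=\varepsilon\|v\|_1-\operatorname{dist}(v,\mathbb R_+D).$$

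If $a(v)>0$, every entry of $v$ is at least $-\varepsilon\|v\|_1$, so some entry is at least $3\varepsilon\|v\|_1$. In that case $\|\hat v\|_1\ge2\varepsilon\|v\|_1\ge a(v)$, and $\hat v\in\mathbb R_+X$. If $b(v)>0$, then $\hat v\in\mathbb R_+D$.

For $x=(v,p)\in\mathbb R^k\times\mathbb R^3$ and $w\in\mathbb R^k$ define

$$\psi(v,p)=\max\big\{0,\ a(v)-\|p\|,\ \min\{b(v),\|p-\omega(\hat v)\|\}\big\},$$

$$F(x)=(v,\psi(x)),\qquad A=0,\qquad Bw=(-w,0).$$

The corank is one. The set $S_*(q)$ is empty when the last entry of $q$ is negative, so $S_*$ has no Lipschitzian localization. We show that some $S_f$ has one exactly when the extension problem is solvable.

Let $u$ be a solution. By approximating $u-\omega$ uniformly with Lipschitz maps that vanish on $D$, we may assume $u$ is Lipschitz. Multiplying by $\max\{1,1/\|u\|\}$, we may also assume $\|u\|\ge1$. Extend $u$ to $\mathbb R_+X$ by positive homogeneity, and then to a Lipschitz map on $\mathbb R^k$.

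The function $p(v)=u(\hat v)$ is Lipschitz, and $\psi(v,p(v))=0$ for all $v$. Its graph is closed, so it is the zero set of a $\mathcal C^\infty$ function $\chi\ge0$. Since the graph contains the origin, $\chi(0)=0$ and $\nabla\chi(0)=0$. Thus $f(w,x)=(-w,\chi(x))$ belongs to $\mathcal F(A,B)$, and $S_f(w)=\{(w,p(w))\}$.

Conversely, let $\sigma$ be a Lipschitzian localization of some $S_f$. By the Arzelà–Ascoli theorem, the maps $\tau^{-1}\sigma(\tau w)$ converge locally uniformly along a sequence $\tau\searrow0$. By (1.2), the limit has the form $(w,p(w))$ with $p$ continuous and $\psi(w,p(w))=0$.

On $X$ we have $a=\varepsilon$, so $p\ne0$. On $D$ we have $b=\varepsilon$, so $p(y)=\omega(\hat y)$, which has positive inner product with $\omega(y)$. Lemma 2.3 shows that the extension problem is solvable. ∎

## 6. Application to minimization

Local optimality removes the topological difficulty. Consider minimizing a $\mathcal C^2$ function $\varphi(w,\cdot)$ over a polyhedral convex set $C\ni0$, with prescribed data

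$$\nabla_x\varphi(0,0)=c\in-N_C(0),\qquad\nabla^2_{xx}\varphi(0,0)=A=A^{\mathsf T},\qquad\nabla^2_{xw}\varphi(0,0)=B. \tag{6.1}$$

Let $K=T_C(0)\cap c^\perp$ be the critical cone. Theorem 8.1 of [6] says that, when $\operatorname{rank}B=n$, the following are equivalent:

(i) $\langle u,Au\rangle>0$ for all nonzero $u\in K$;

(ii) the origin is a local minimizer for $w=0$, and the stationary point mapping is calm there.

For any $B$, (i) implies (ii): apply that theorem to tilt perturbations and then use [6, Theorem 2.2]. Also, (ii) implies $\langle u,Au\rangle\ge0$ on $K$. Only the following case is therefore in question.

**Theorem 6.1** (weakest hypothesis for minimizers)**.** *Suppose that $\langle u,Au\rangle\ge0$ on $K$ and that $U=\{u\in K\mid\langle u,Au\rangle=0\}\neq\{0\}$. Then* (i) *and* (ii) *are equivalent for every $\varphi$ satisfying* (6.1) *if and only if $B^{\mathsf T}u\ne0$ for some $u\in U$.*

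The first half of the proof follows the usual passage from stability under tilts to quadratic growth, as in [7], but uses a single direction.

**Proof.** Since (i) fails, we must determine whether (ii) can hold.

Suppose that (ii) holds and that $\langle u,Bw_0\rangle=-1$ for some $u\in U$ and some $w_0$. The origin is an isolated stationary point, hence a strict local minimizer. Minimizers $x(w)$ of $\varphi(w,\cdot)$ over the part of $C$ in a small fixed ball therefore tend to $0$ with $w$. They are stationary for small $w$, so $x(w)=O(|w|)$.

Put $\Delta(w,x)=\varphi(w,x)-\varphi(w,0)$. Then $\Delta(w,x)=\Delta(0,x)+O(|w||x|)$ and $\Delta(0,x(w))\ge0$. Hence the minimum value of $\Delta(w,\cdot)$ is at least $-\kappa|w|^2$ for some $\kappa$. But for every $R>0$ the point $\tau Ru$ is feasible for small $\tau>0$, and

$$\Delta(\tau w_0,\tau Ru)=-R\tau^2+o(\tau^2).$$

This is a contradiction when $R>\kappa|w_0|^2$.

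Suppose now that $B^{\mathsf T}$ vanishes on $U$, and take

$$\varphi(w,x)=\langle c,x\rangle+\tfrac12\langle x,Ax\rangle+\langle x,Bw\rangle+\tfrac14|x|^4 .$$

A stationary point of a quadratic program is a local minimizer when the quadratic form is nonnegative on the critical cone [4]. So the origin is a local minimizer of $\varphi(0,\cdot)$.

By the reduction lemma of [5], the sets $\operatorname{gph}N_C-(0,-c)$ and $\operatorname{gph}N_K$ agree near the origin. If calmness failed, there would therefore be $x_\nu\to0$, $x_\nu\neq0$, and $w_\nu=o(|x_\nu|)$ with

$$Ax_\nu+Bw_\nu+|x_\nu|^2x_\nu+y_\nu=0,\qquad y_\nu\in N_K(x_\nu). \tag{6.2}$$

We may assume $x_\nu/|x_\nu|\to u$. The inner product of (6.2) with $x_\nu$ shows that $u\in U$. Since $u$ minimizes the quadratic form on $K$, we have $\langle u,Ax_\nu\rangle\ge0$. By polyhedrality, $y_\nu\in N_K(u)\subset u^\perp$ for large $\nu$. The inner product of (6.2) with $u$ now gives $\langle u,x_\nu\rangle\le0$, which is impossible. Hence (ii) holds for this $\varphi$. ∎

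In particular, the rank condition in [6, Theorem 8.1] can be replaced by $K\cap\ker B^{\mathsf T}=\{0\}$. When $K$ is pointed, a single parameter can meet this condition in any dimension.
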